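\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Regret Rates for Risk-Aware Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic combinatorial semi-bandits with $K$ independent arms, in which a super arm of at most $L$ arms is judged by the Conditional Value-at-Risk ($\CVaR$) at level $\alpha$ of its total reward. For rewards in $[0,1]$, Ayyagari and Dukkipati proved a regret bound of order $L^3\alpha^{-4}\log T\sum_i 1/\Delta_{i,\min}$. We reduce the factor $L^3\alpha^{-4}$ in front of $\log T$ to $\alpha^{-1}$, which is best possible. We also show that the minimax regret is $\Theta(\sqrt{KT(L+1/\alpha)})$ for $K\ge 2L$ and $T\ge K/\alpha$, with no logarithmic gap. The costs of combinatorial structure and of risk aversion therefore add rather than multiply. We prove matching bounds for Gaussian rewards as well. The main tool is a stability inequality for the $\CVaR$ of a sum of independent variables, whose constant does not depend on the number of summands.
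\end{abstract}

\section{INTRODUCTION}

A bandit problem asks an agent to learn a collection of reward distributions while being paid from them. In routing, channel allocation and similar applications, each decision is assembled from several components. The components are the arms, a permitted combination of them is a super arm, and under semi-bandit feedback the agent sees the reward of every arm that it uses.

The mean is a poor criterion when rare bad outcomes matter. A standard alternative is the Conditional Value-at-Risk ($\CVaR$), the average of the lowest $\alpha$-fraction of the outcomes. It is awkward in a combinatorial problem, because the $\CVaR$ of a sum depends jointly on the whole distributions of the summands.

\citet{AD21} introduced this problem and obtained logarithmic regret for Gaussian and for bounded rewards. Their bound for bounded rewards grows like $L^3/\alpha^4$, where $L$ is the size of the largest super arm, and they gave no lower bound. We determine the correct dependence on both parameters. For $K$ arms with rewards in $[0,1]$, we give two algorithms, neither of which needs the horizon $T$, with regret
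\[
O\Big(\Big(\frac{\log T}{\alpha}+L\log K\Big)\sum_i\frac1{\Delta_{i,\min}}+K\Delta_{\max}\Big)
\qquad\text{and}\qquad
O\Big(\sqrt{KT\big(L+1/\alpha\big)}\Big)
\]
respectively. The gaps $\Delta$ are defined in Section~\ref{sec:problem}. In the worst case, the coefficient of $\log T$ in the first bound and the whole of the second bound are optimal up to absolute constants. The same holds for Gaussian rewards, with $1/\alpha$ replaced by a quantity of order at most $1+\log(1/\alpha)$.

\section{RELATED WORK}

For the expected value of a sum, \citet{Gai12} gave an algorithm whose regret is polynomial in $K$. \citet{Kveton15} showed that $KL\log T/\Delta_{\min}$ is the right rate when the arms may be correlated. The rate $\sqrt{KLT}$ is attained without logarithmic factors by \citet{ABL14}, whose method relies on linearity.

Independence permits better gap-dependent bounds. The ESCB algorithm of \citet{Combes15} has regret $O(K\log^2L\,\log T/\Delta_{\min})$ by the analysis of \citet{DP16}. Our first algorithm uses an index of the same form with a larger radius. \citet{Liu22} remove the explicit dependence on $L$ for smooth functions of the arm means, a class that does not contain $\CVaR$. Experimental design was applied to semi-bandits by \citet{Wag21}. Our use of the sums $\sum_{i\in a}1/n_i$ is motivated by the greedy construction of D-optimal designs \citep{Wynn70}.

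Objectives that depend on entire distributions were treated by \citet{Chen16} through stochastically dominant confidence bounds, and this is the method that \citet{AD21} adapted to $\CVaR$. Recently, \citet{HG26} and \citet{ZN26} obtained regret $\widetilde O(G\sqrt{KT})$ for strongly monotone problems with objective range $G$, building on the Hellinger distance arguments of \citet{Guo21}. If the threshold in formula \eqref{eq:RU} below is made part of the action, our problem has $G=L/\alpha$, so their results give $\widetilde O((L/\alpha)\sqrt{KT})$. Our stability inequality also combines the errors of the arms in Euclidean norm, but it does not involve the range of the sum.

For $\CVaR$ bandits with $L=1$, \citet{Baudry21} gave asymptotically optimal algorithms. \citet{WKS23} proved a lower bound of order $\sqrt{KT/\alpha}$ and matched it up to logarithmic factors. Theorem~\ref{thm:bounded} removes those factors.

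Closest to our Gaussian result is the work of \citet{HSJ26}, who learn paths that minimize the mean plus $\lambda$ standard deviations of a sum of bounded costs. For Gaussian costs this criterion is a $\CVaR$. Their bounds are $\widetilde O((1+\lambda)\sqrt{KLT})$ and $\widetilde O((1+\lambda)^2KL/\Delta_{\min})$, so the risk parameter multiplies $L$ in both. They also treat known correlations, which we do not.

\section{PROBLEM FORMULATION}\label{sec:problem}

There are $K\ge2$ arms and a known family $\cA$ of nonempty subsets of $[K]$, with $L=\max_{a\in\cA}|a|$. Arms that belong to no super arm are discarded. In round $t$ the agent selects $a_t\in\cA$ and observes a reward from each $i\in a_t$, drawn from an unknown law with distribution function $F_i$ and mean $\mu_i$. Rewards are independent across rounds and across arms. This is the model of \citet{AD21}, where the law of a super arm is the convolution of the laws of its arms.

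Fix $\alpha\in(0,1)$. For an integrable random variable $X$ with quantile function $F_X^{-1}$,
\begin{equation}\label{eq:RU}
\CVaR_\alpha(X)=\frac1\alpha\int_0^\alpha F_X^{-1}(p)\,dp=\max_{b\in\mathbb R}\Big\{b-\frac1\alpha\E(b-X)^+\Big\},
\end{equation}
and the maximizers are the $\alpha$-quantiles of $X$ \citep{RU02}. Let $c_a$ be the $\CVaR_\alpha$ of the total reward of $a$, let $a^*$ maximize $c_a$, and put $\Delta_a=c_{a^*}-c_a$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\Delta_{a_t}.
\]
Let $a_B$ be the set of arms that lie in some suboptimal super arm. For $i\in a_B$, let $\Delta_{i,\min}$ be the smallest positive gap of a super arm containing $i$. We write $\Delta_{\min}$ for the smallest positive gap and $\Delta_{\max}$ for the largest gap.

Throughout, $C$ and $c$ denote positive absolute constants. With $\varphi$ and $\Phi$ the standard normal density and distribution function, we set
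\[
z_\alpha=\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha},\qquad \kappa_\alpha=\sqrt{\frac{1-\alpha}{\alpha}}.
\]
Recall that $z_\alpha\le\sqrt{2\log(1/\alpha)}$, and that $z_\alpha\to\infty$ as $\alpha\to0$.

\section{ALGORITHMS}

We use the same two selection rules for every reward model. Each takes an estimator $\hat c_a$ of $c_a$ and two constants $A,B$ that describe its accuracy. These are specified in the subsections below. We write $n_i$ for the number of samples of arm $i$ currently stored.

Algorithm~\ref{alg:so} is designed for gap-dependent regret. It is strictly optimistic, in that it adds \emph{twice} a valid confidence radius to each estimate. Consequently, whenever it selects a super arm with a small radius, every nearly optimal super arm must have a small radius too. This fact lets us count the suboptimal rounds without losing any factor that depends on $L$.

\begin{algorithm}[ht]
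\caption{$\CVaR_\alpha$-SO (strict optimism)}\label{alg:so}
\begin{algorithmic}
\Require estimator $\hat c$, constants $A,B$
\State In round $t=1,\dots,K$, play a super arm containing arm $t$ and store its rewards
\For{$t=K+1,K+2,\dots$}
\State $\beta_t\gets48(A^2+B^2)\log t+16A^2L\log K$
\State Play a maximizer of $\hat c_a+2\sqrt{\beta_t\sum_{i\in a}1/n_i}$ over $\cA$ and store its rewards
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:replay} is designed for worst-case regret. At the start of each phase it throws its data away and collects them again by repeating its earlier decisions. The initial sample sizes of a phase are then independent of the samples. This allows an analysis in expectation with no union bound, and hence with no logarithm.

\begin{algorithm}[ht]
\caption{$\CVaR_\alpha$-Replay}\label{alg:replay}
\begin{algorithmic}
\Require estimator $\hat c$, constants $A,B$
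\State Start with an empty list $\mathcal L$ of super arms
\For{phase $r=0,1,2,\dots$}
\State Delete all stored samples
\State Play each entry of $\mathcal L$ once and store the rewards
\State $\gamma_r\gets(A\sqrt L+B)\sqrt{2^r/K}$
\For{$s=1,\dots,2^r$}
\State Play a maximizer of $\hat c_a+\gamma_r\sum_{i\in a}1/(n_i+1)$ over $\cA$
\State Store its rewards and append it to $\mathcal L$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Gaussian rewards}

Let arm $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$, where $0\le\sigma_i\le M$ and $M$ is known. Unlike \citet{AD21}, we need no lower bound on the variances. Here $c_a=\sum_{i\in a}\mu_i-z_\alpha(\sum_{i\in a}\sigma_i^2)^{1/2}$. We obtain $\hat c_a$ by substituting the sample means $\hat\mu_i$ and the sample variances $\hat\sigma_i^2$, the latter normalized by $n_i$. Both are set to zero if $n_i=0$.

\begin{theorem}\label{thm:gauss}
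Take $A=2M$ and $B=\sqrt8Mz_\alpha$. For every $T$, Algorithm~\ref{alg:so} satisfies
\[
\Reg(T)\le CM^2\big((1+z_\alpha^2)\log T+L\log K\big)\sum_{i\in a_B}\frac1{\Delta_{i,\min}}+(K+1)\Delta_{\max}.
\]
If also $|\mu_i|\le M$ for all $i$, then Algorithm~\ref{alg:replay} satisfies $\Reg(T)\le CM\sqrt{KT(L+z_\alpha^2)}$.
\end{theorem}

\subsection{Bounded rewards}

Now let the arms have arbitrary laws on $[0,1]$. In the Gaussian case, the difference between the mean and the $\CVaR$ is a Lipschitz function of $(\sigma_i)_{i\in a}$ in Euclidean norm, with a constant that does not depend on $L$. This property turns out to survive without any parametric assumption. Put
\[
\Dev_\alpha(X)=\E X-\CVaR_\alpha(X),\qquad
d(F,G)^2=\int_0^1\Big(\arcsin\sqrt{F(x)}-\arcsin\sqrt{G(x)}\Big)^2dx.
\]

\begin{lemma}\label{lem:stab}
Let $S$ be a sum of independent $[0,1]$-valued variables with distribution functions $F_1,\dots,F_l$, and let $S'$ be such a sum with distribution functions $G_1,\dots,G_l$. Then
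\[
|\Dev_\alpha(S)-\Dev_\alpha(S')|\le2\kappa_\alpha\Big(\sum_{i=1}^ld(F_i,G_i)^2\Big)^{1/2}.
\]
\end{lemma}

We can therefore use the plug-in estimator. Let $\hat F_i$ be the empirical distribution function of the stored samples of arm $i$, or that of the Bernoulli$(1/2)$ law if $n_i=0$. Let $\hat c_a$ be the $\CVaR_\alpha$ of the convolution of these laws over $i\in a$. The following is our main result.

\begin{theorem}\label{thm:bounded}
Take $A=1/\sqrt2$ and $B=2\kappa_\alpha$. For every $T$, Algorithm~\ref{alg:so} satisfies
\[
\Reg(T)\le C\Big(\frac{\log T}{\alpha}+L\log K\Big)\sum_{i\in a_B}\frac1{\Delta_{i,\min}}+(K+1)\Delta_{\max},
\]
and Algorithm~\ref{alg:replay} satisfies
\[
\Reg(T)\le C\sqrt{KT\Big(L+\frac1\alpha\Big)}.
\]
\end{theorem}

Compared with Theorem~2 of \citet{AD21}, and up to absolute constants, the coefficient of $\log T$ is smaller by a factor $L^3/\alpha^3$. The whole first term is smaller by a factor of at least $L^2/\alpha^3$ at every horizon $T\ge K$.

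\subsection{Discretized algorithms}

An exact convolution of $L$ empirical laws can have exponentially many atoms. Like \citet{Chen16} and \citet{AD21}, we avoid this by rounding. In round $t$, before computing $\hat c_a$, round a copy of each stored sample up to a multiple of $1/\lceil\sqrt t\,\rceil$. Once the samples are binned, direct convolution evaluates $\hat c_a$ in $O(L^2t)$ arithmetic operations. This grid does not depend on the horizon, and it is much coarser than the grid of width $\alpha/((L+1)T)$ used by \citet{AD21}.

\begin{theorem}\label{thm:disc}
With the rounded estimator, $A=\sqrt3$ and $B=\sqrt8\kappa_\alpha$, both bounds of Theorem~\ref{thm:bounded} hold.
\end{theorem}

\subsection{Lower bounds}

An algorithm is \emph{consistent} on a class of instances if, on each of them, $\Reg(T)=o(T^p)$ for every $p>0$.

\begin{theorem}\label{thm:lower}
Let $K\ge2L$ and $\alpha\in(0,1)$. Each of the following statements holds for some family $\cA$ of super arms of size $L$.
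\begin{enumerate}
\item[(i)] For every algorithm and every $T\ge K/\alpha$, some Bernoulli instance has
\[
\Reg(T)\ge c\sqrt{KT(L+1/\alpha)}.
\]
For every algorithm and every $T\ge K$, some Gaussian instance with $|\mu_i|,\sigma_i\le M$ has $\Reg(T)\ge cM\sqrt{KT(L+z_\alpha^2)}$.
\item[(ii)] For every $\Delta\in(0,1/2]$ there is a Bernoulli instance, with all positive gaps equal to $\Delta$, on which every algorithm that is consistent for Bernoulli rewards has
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\log T}\ge\frac{cK}{\alpha\Delta}.
\]
For Gaussian rewards with $\sigma_i\le M$, and $\Delta\in(0,M/2]$, the same holds with right-hand side $cM^2(1+z_\alpha^2)K/\Delta$.
\end{enumerate}
\end{theorem}

\section{DISCUSSION}

The additive form of the minimax rate comes from the identity $\CVaR_\alpha=\E-\Dev_\alpha$. Learning the mean of a super arm is expensive because the errors of its arms can accumulate, but this has nothing to do with $\alpha$. Learning the deviation is expensive when $\alpha$ is small, but by Lemma~\ref{lem:stab} the errors then combine only in Euclidean norm. The reason is that a single tail event cannot be strongly correlated with many independent arms. In particular, risk aversion changes the minimax rate only when $\alpha$ is much smaller than $1/L$.

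The analysis also applies to the expected reward, with $B=0$. There it shows that ESCB with our larger radius has regret $O(K\log T/\Delta_{\min})$ as $T\to\infty$, without the factor $\log^2L$.

The factor $z_\alpha^2$ in Theorem~\ref{thm:gauss} has no counterpart in the Gaussian bound stated in the 2021 version of \citet{AD21}. For $L=1$, $K=2$ and small $\Delta$, the leading term of that bound is $256M^2\log T/\Delta$. When $L=1$, the proof of Theorem~\ref{thm:lower}(ii) uses only standard deviations in $[M/2,3M/4]$, which their assumptions allow. The constant implicit in their bound must therefore grow at least like $z_\alpha^2$.

Our results have several limits. Independence of the arms is used throughout. The lower bounds concern particular families $\cA$, and other families may be easier. We have not optimized the absolute constants, and we do not claim that the horizon-independent term $L\log K$ is optimal. Finally, both algorithms maximize over $\cA$. For Algorithm~\ref{alg:replay} this is one call to an offline $\CVaR$ optimizer, since the bonus only shifts the law of each arm. Algorithm~\ref{alg:so} shares the computational difficulty of ESCB.

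\section{CONCLUSION}

For combinatorial semi-bandits under $\CVaR$, with Gaussian or bounded rewards, we determined up to absolute constants both the minimax regret and the worst-case coefficient of $\log T$. It remains open whether a single algorithm attains both upper bounds.

\appendix

\section{Proof of Theorem \ref{thm:gauss}}

We first isolate the two properties of the estimator that the analysis needs, and verify them for Gaussian rewards. We then bound the regret of each algorithm from these properties alone, so that the same bounds serve for Theorems~\ref{thm:bounded} and~\ref{thm:disc}.

\subsection{Confidence intervals}

Call a nonnegative random variable $Y$ \emph{light} if $\E Y^2\le4$ and $\E e^{Y/2}\le3$. The constant $1$ is light. If $\Pb(Y>x)\le2e^{-x}$ for all $x>0$, then integrating the tail shows that $Y$ is light. By Jensen's inequality, a nonnegative variable bounded above by an average of light variables, finite or integral, is light.

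Think of the stored samples of arm $i$ as the initial segment of an infinite i.i.d.\ stream $X_{i,1},X_{i,2},\dots$, the streams of different arms being independent. We call the estimator \emph{$(A,B)$-accurate} if there are nonnegative variables $D_{i,n}$, $n\ge0$, depending only on the stream of arm $i$ and with $D_{i,0}=1$, such that the following hold.
\begin{enumerate}
\item[(P1)] Whenever the algorithm computes $\hat c_a$,
\[
|\hat c_a-c_a|\le A\sum_{i\in a}\sqrt{D_{i,n_i}}+B\Big(\sum_{i\in a}D_{i,n_i}\Big)^{1/2}.
\]
\item[(P2)] For every $i$ and every $m\ge1$, the variable $m\sup_{n\ge m}D_{i,n}$ is light.
\end{enumerate}
To check (P2) we use the standard maximal form of Chernoff's bound.

\begin{lemma}\label{lem:chernoff}
Let $\bar\xi_n$ be the mean of the first $n$ terms of an integrable i.i.d.\ sequence, and let $I(y)=\sup_\lambda\{\lambda y-\log\E e^{\lambda\xi_1}\}$. Then $m\sup_{n\ge m}I(\bar\xi_n)$ is light for every $m\ge1$.
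\end{lemma}

\begin{proof}
The sample means form a reverse martingale. For $y\ge\E\xi_1$, Doob's inequality gives
\[
\Pb(\exists n\ge m:\bar\xi_n\ge y)\le\inf_{\lambda\ge0}e^{-m\lambda y}\,\E e^{m\lambda\bar\xi_m}=e^{-mI(y)}.
\]
The set $\{y\ge\E\xi_1:mI(y)>x\}$ is empty or is an increasing union of half-lines $[y,\infty)$ with $mI(y)>x$. Hence $(\bar\xi_n)_{n\ge m}$ visits it with probability at most $e^{-x}$. The same argument applies below the mean.
\end{proof}

For Gaussian rewards, write $X_{i,k}=\mu_i+\sigma_ig_k$ with $g_k$ standard normal. For $n\ge1$ put
\[
\bar g_n=\frac1n\sum_{k\le n}g_k,\qquad \rho_n=\Big(\frac1n\sum_{k\le n}g_k^2\Big)^{1/2},\qquad D_{i,n}=\frac{\bar g_n^2+(\rho_n-1)^2}{4}.
\]
For the sequence $g_k$ we have $I(y)=y^2/2$. For the sequence $g_k^2$ we have $I(y)=(y-1-\log y)/2\ge(\sqrt y-1)^2/2$, because $\log y\le2(\sqrt y-1)$. Lemma~\ref{lem:chernoff} and averaging give (P2).

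Next, $|\hat\mu_i-\mu_i|=\sigma_i|\bar g_n|\le2M\sqrt{D_{i,n}}$. Since $\hat\sigma_i=\sigma_i\sqrt{\rho_n^2-\bar g_n^2}$, and this square root lies between $\rho_n-|\bar g_n|$ and $\rho_n$, we also have
\[
|\hat\sigma_i-\sigma_i|\le M\big(|\rho_n-1|+|\bar g_n|\big)\le\sqrt8M\sqrt{D_{i,n}}.
\]
The case $n=0$ arises only in Algorithm~\ref{alg:replay}, and there both bounds follow from $|\mu_i|,\sigma_i\le M$. The triangle inequality for the Euclidean norm gives
\[
|\hat c_a-c_a|\le\sum_{i\in a}|\hat\mu_i-\mu_i|+z_\alpha\Big(\sum_{i\in a}(\hat\sigma_i-\sigma_i)^2\Big)^{1/2}.
\]
So the estimator is $(2M,\sqrt8Mz_\alpha)$-accurate. Theorem~\ref{thm:gauss} now follows from Lemmas~\ref{lem:so} and~\ref{lem:replay} below.

\subsection{Regret of Algorithm \ref{alg:so}}

\begin{lemma}\label{lem:so}
With an $(A,B)$-accurate estimator, Algorithm~\ref{alg:so} satisfies
\[
\Reg(T)\le1260\,\beta_T\sum_{i\in a_B}\frac1{\Delta_{i,\min}}+(K+1)\Delta_{\max}.
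\]
\end{lemma}

\begin{proof}
For $t>K$, let $n_i(t)\ge1$ be the number of samples of arm $i$ before round $t$, and put
\[
W_t(a)=\sum_{i\in a}\frac1{n_i(t)},\qquad w_t(a)=\sqrt{\beta_tW_t(a)}.
\]
Call round $t>K$ \emph{good} if $|\hat c_a-c_a|\le w_t(a)$ for all $a\in\cA$.

\emph{Step 1: few rounds are not good.} Fix $t>K$, so that $t\ge3$, and let $Z_i=\max_{1\le n\le t}nD_{i,n}$. If $2^j\le n<2^{j+1}$, then $nD_{i,n}\le2\cdot2^j\sup_{n'\ge2^j}D_{i,n'}$. Hence (P2) gives
\[
\E e^{Z_i/4}\le q:=3(1+\log_2t)\le\min\{3t,\,8\log t\}.
\]
By Markov's inequality, $\Pb(\max_iZ_i>24\log t)\le Kqt^{-6}\le t^{-3}$. The $Z_i$ are independent and $|\cA|\le K^L$, so also
\[
\Pb\Big(\exists a\in\cA:\sum_{i\in a}Z_i>8L\log K+24\log t\Big)\le\frac{K^Lq^L}{K^{2L}t^6}\le\frac{(q/L)^L}{t^6}\le\frac{e^{q/e}}{t^6}\le t^{-3}.
\]
Outside these two events, (P1) and the Cauchy--Schwarz inequality give
\[
|\hat c_a-c_a|^2\le W_t(a)\Big(2A^2\sum_{i\in a}Z_i+2B^2\max_iZ_i\Big)\le\beta_tW_t(a).
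\]
Since $\sum_{t\ge3}2t^{-3}<1$, the first $K$ rounds and the rounds that are not good contribute at most $(K+1)\Delta_{\max}$ to the regret.

\emph{Step 2: strict optimism.} In a good round, the selection rule gives $c_a+w_t(a)\le c_{a_t}+3w_t(a_t)$ for every $a$. Equivalently,
\begin{equation}\label{eq:so}
\Delta_{a_t}+w_t(a)\le\Delta_a+3w_t(a_t)\qquad\text{for all }a\in\cA.
\end{equation}
Fix $\epsilon=2^j$ with $j\in\mathbb Z$, and $\beta=2^{-k}\beta_T$ with $k\ge0$ an integer. Let $\mathcal T$ be the set of good rounds $t\le T$ with
\[
\Delta_{a_t}>0,\qquad\epsilon/2<w_t(a_t)\le\epsilon,\qquad\beta/2<\beta_t\le\beta.
\]
Suppose that $\mathcal T$ is nonempty, let $\tau$ be its first element, and let $t\in\mathcal T$. Applying \eqref{eq:so} in round $t$ with $a=a^*$ gives $\Delta_{a_t}\le3\epsilon$. Thus $a_t$ is contained in
\[
J_\epsilon=\{i\in a_B:\Delta_{i,\min}\le3\epsilon\}.
\]
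Applying \eqref{eq:so} in round $\tau$ with $a=a_t$ then gives $w_\tau(a_t)\le6\epsilon$. Therefore
\begin{equation}\label{eq:two}
W_t(a_t)\ge\frac{\epsilon^2}{4\beta}\qquad\text{and}\qquad W_\tau(a_t)\le\frac{72\epsilon^2}{\beta}\qquad\text{for all }t\in\mathcal T.
\end{equation}

\emph{Step 3: counting.} Let $k_i$ be the number of rounds in $\mathcal T$ that use arm $i$. Using $1/n\le\int_{n-1/2}^{n+1/2}dy/y$ and then the concavity of the logarithm, we get
\begin{align*}
\sum_{t\in\mathcal T}W_t(a_t)&\le\sum_{i\in J_\epsilon}\sum_{h=0}^{k_i-1}\frac1{n_i(\tau)+h}\le\sum_{i\in J_\epsilon}\log\Big(1+\frac{2k_i}{n_i(\tau)}\Big)\\
&\le|J_\epsilon|\log\Big(1+\frac2{|J_\epsilon|}\sum_{t\in\mathcal T}W_\tau(a_t)\Big).
\end{align*}
Put $x=|\mathcal T|\epsilon^2/(\beta|J_\epsilon|)$. By \eqref{eq:two}, $x/4\le\log(1+144x)$. The function $\log(1+144x)-x/4$ is concave, vanishes at $0$ and is negative at $35$, so $x\le35$. Hence
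\[
\sum_{t\in\mathcal T}\Delta_{a_t}\le3\epsilon|\mathcal T|\le\frac{105\,\beta\,|J_\epsilon|}{\epsilon}.
\]
Every good round with a positive gap lies in one of the sets $\mathcal T$. The values of $\beta$ sum to $2\beta_T$. For each $i\in a_B$, the sum of $1/\epsilon$ over the powers of two $\epsilon\ge\Delta_{i,\min}/3$ is at most $6/\Delta_{i,\min}$. Summing over $\beta$ and $\epsilon$ completes the proof.
\end{proof}

\subsection{Regret of Algorithm \ref{alg:replay}}

\begin{lemma}\label{lem:replay}
With an $(A,B)$-accurate estimator, Algorithm~\ref{alg:replay} satisfies
\[
\Reg(T)\le1200\,(A\sqrt L+B)\sqrt{KT}.
\]
\end{lemma}

\begin{proof}
Put $V=(A\sqrt L+B)^2$. By (P1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l2}
|\hat c_a-c_a|\le\Big(V\sum_{i\in a}D_{i,n_i}\Big)^{1/2}.
\end{equation}
For $m\ge1$, (P2) gives $\E\sup_{n\ge m}D_{i,n}\le2/m$ and $\E D_{i,m}^2\le4/m^2$. Since $D_{i,0}=1$ and $\sum_{n\ge m}n^{-2}\le1/(m-\frac12)$ for $m\ge1$, it follows that for every $m\ge0$,
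\begin{equation}\label{eq:mom}
\E\sup_{n\ge m}D_{i,n}\le\frac4{m+1},\qquad\E\sum_{n\ge m}D_{i,n}^2\le\frac{16}{m+1},\qquad\sum_{n\ge m}\frac1{(n+1)^2}\le\frac2{m+1}.
\end{equation}

Let the algorithm run forever, each phase reading its rewards from new independent streams. Fix a phase $r$ and put $N=2^r$. Let $m_i$ be the number of entries of $\mathcal L$ that contain $i$ when the phase begins. It is determined by the earlier phases, so it is independent of the streams of phase $r$, and \eqref{eq:mom} may be applied conditionally on $m_i$. After the replay, $n_i=m_i$.

Define the deterministic quantities
\[
p_i=\E\frac1{m_i+1},\qquad u_r(a)=\frac NK\sum_{i\in a}p_i,\qquad\epsilon_r=\sqrt{\frac{VK}N},\qquad\delta_r(a)=\frac{\Delta_a}{\epsilon_r}.
\]
Note that $\gamma_r=\epsilon_rN/K$. Let $a^1,\dots,a^N$ be the new decisions of the phase, and let $k_i$ be the number of them that contain $i$. For random variables $Y_1,\dots,Y_N$ write $\langle Y_s\rangle=\frac1N\sum_s\E Y_s$. Put
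\[
\bar\delta_r=\langle\delta_r(a^s)\rangle,\qquad\bar u_r=\langle u_r(a^s)\rangle=\frac1K\sum_ip_i\,\E k_i.
\]

\emph{Step 1: a recursion.} Let $W_s(a)=\sum_{i\in a}1/(n_i+1)$ and $e_s(a)=|\hat c_a-c_a|$, both evaluated when $a^s$ is chosen. For any fixed $a\in\cA$, the selection rule gives
\begin{equation}\label{eq:rule}
\Delta_{a^s}+\gamma_rW_s(a)\le\Delta_a+e_s(a)+\gamma_rW_s(a^s)+e_s(a^s).
\end{equation}
At each new decision $m_i\le n_i\le m_i+k_i$, and $m_i+k_i$ is the value of $m_i$ in the next phase. Together with \eqref{eq:l2}, \eqref{eq:mom} and Jensen's inequality, this gives
\begin{equation}\label{eq:fixed}
\gamma_r\langle W_s(a)\rangle\ge\tfrac12\epsilon_r\,u_{r+1}(a),\qquad
\langle e_s(a)\rangle\le\Big(4V\sum_{i\in a}p_i\Big)^{1/2}=2\epsilon_r\sqrt{u_r(a)}.
\end{equation}
For the selected super arms, repeated use of the Cauchy--Schwarz inequality gives
\begin{align*}
\E\sum_{s=1}^N\sum_{i\in a^s}D_{i,n_i}&=\sum_i\E\sum_{n=m_i}^{m_i+k_i-1}D_{i,n}
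\le\sum_i\Big(\E k_i\cdot\E\sum_{n\ge m_i}D_{i,n}^2\Big)^{1/2}\\
&\le4\sum_i\sqrt{p_i\,\E k_i}\le4K\sqrt{\bar u_r}.
\end{align*}
The same computation with $1/(n+1)$ in place of $D_{i,n}$ gives $\E\sum_sW_s(a^s)\le K\sqrt{2\bar u_r}$. Hence, by \eqref{eq:l2} and Jensen's inequality,
\begin{equation}\label{eq:chosen}
\gamma_r\langle W_s(a^s)\rangle\le\epsilon_r\sqrt{2\bar u_r},\qquad\langle e_s(a^s)\rangle\le2\epsilon_r\bar u_r^{1/4}.
\end{equation}
Average \eqref{eq:rule}, insert \eqref{eq:fixed} and \eqref{eq:chosen}, and divide by $\epsilon_r$:
\[
\bar\delta_r+\tfrac12u_{r+1}(a)\le\delta_r(a)+2\sqrt{u_r(a)}+\sqrt{2\bar u_r}+2\bar u_r^{1/4}.
\]
For $u\ge0$ we have $2u^{1/4}\le\frac12\sqrt u+2$ and $2\sqrt u\le u/5+5$. As $\sqrt2+\frac12\le2$, we obtain
\begin{equation}\label{eq:rec}
\bar\delta_r+\tfrac12u_{r+1}(a)\le\delta_r(a)+\tfrac15\big(u_r(a)+\bar u_r\big)+12.
\end{equation}

\emph{Step 2: induction.} We claim that for every $r$,
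\begin{equation}\label{eq:ind}
u_r(a)\le2\delta_r(a)+120\qquad\text{for all }a\in\cA.
\end{equation}
For $r=0$ we have $u_0(a)=|a|/K\le1$. Suppose that \eqref{eq:ind} holds for $r$. It is an inequality between deterministic functions on $\cA$, so it may be evaluated at the random super arms $a^s$. This gives $\bar u_r\le2\bar\delta_r+120$, and \eqref{eq:rec} becomes
\[
\tfrac35\bar\delta_r+\tfrac12u_{r+1}(a)\le\tfrac75\delta_r(a)+60.
\]
Since $\bar\delta_r\ge0$ and $\frac75\delta_r(a)\le\sqrt2\,\delta_r(a)=\delta_{r+1}(a)$, this proves \eqref{eq:ind} for $r+1$. Taking $a=a^*$ in the same inequality shows that $\bar\delta_r\le100$ for every $r$.

\emph{Step 3: summation.} The new decisions of phase $r$ have expected regret $N\epsilon_r\bar\delta_r\le100\sqrt{VK2^r}$. The replay in phase $r$ repeats the new decisions of phases $0,\dots,r-1$. Phase $r$ lasts $2^{r+1}-1$ rounds, so if round $T$ lies in phase $R$ then $2^R\le T$. Therefore
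\[
\Reg(T)\le\sum_{r=0}^R\sum_{j=0}^r100\sqrt{VK2^j}\le\frac{100\sqrt{VKT}}{(1-2^{-1/2})^2}\le1200\sqrt{VKT}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}

\subsection{Stability}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
\emph{Step 1: interpolation and smoothing.} For $s\in[0,1]$ put
\[
v_i=\arcsin\sqrt{G_i}-\arcsin\sqrt{F_i},\qquad F_i^s=\sin^2\big(\arcsin\sqrt{F_i}+sv_i\big).
\]
The angle is a convex combination of two nondecreasing right-continuous functions with values in $[0,\pi/2]$. So $F_i^s$ is the distribution function of a law on $[0,1]$. We have $F_i^0=F_i$, $F_i^1=G_i$ and
\begin{equation}\label{eq:dF}
\partial_sF_i^s=2v_i\sqrt{F_i^s(1-F_i^s)}.
\end{equation}
Fix $\eta>0$. Let $X_i^s\sim F_i^s$ and $\xi\sim\mathcal N(0,\eta^2)$ be independent, and put $Y^s=\xi+\sum_iX_i^s$. By \eqref{eq:RU}, adding $\xi$ changes a $\CVaR_\alpha$ by at most $\eta/\alpha$, and it leaves the mean unchanged. Since $\eta$ is arbitrary, it suffices to prove
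\begin{equation}\label{eq:goal}
\Big|\frac d{ds}\Dev_\alpha(Y^s)\Big|\le2\kappa_\alpha\Big(\sum_i\int_0^1v_i(x)^2dx\Big)^{1/2}.
\end{equation}

\emph{Step 2: the derivative.} Let $H(s,b)=\E(b-Y^s)^+$ and $Y_{-i}^s=Y^s-X_i^s$. For each $i$, independence and Fubini's theorem give
\[
H(s,b)=\E(b-1-Y_{-i}^s)^++\int_0^1F_i^s(x)\,\Pb(Y_{-i}^s+x\le b)\,dx.
\]
For a moment, give each summand its own parameter $s_i$. The display then yields the partial derivative in $s_i$. This derivative is jointly continuous in all the parameters and in $b$, because \eqref{eq:dF} is bounded and continuous in $s$, the laws vary weakly continuously, and $\xi$ has a Lipschitz distribution function. The chain rule gives
\[
\partial_sH(s,b)=\sum_i\int_0^1\partial_sF_i^s(x)\,\Pb(Y_{-i}^s+x\le b)\,dx.
\]
The variable $Y^s$ has a positive density. So the maximizer $b_s$ in \eqref{eq:RU} is unique and satisfies $\Pb(Y^s\le b_s)=\alpha$. It lies in the fixed compact interval $\eta\Phi^{-1}(\alpha)+[0,l]$. By the envelope theorem, $\CVaR_\alpha(Y^s)$ has derivative $-\partial_sH(s,b_s)/\alpha$. Also $\E Y^s=\sum_i(1-\int_0^1F_i^s)$. With $h_i(x)=\Pb(Y_{-i}^s+x\le b_s)$, we conclude that
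\begin{equation}\label{eq:deriv}
\frac d{ds}\Dev_\alpha(Y^s)=\frac2\alpha\sum_i\int_0^1v_i\sqrt{F_i^s(1-F_i^s)}\;(h_i-\alpha)\,dx.
\end{equation}

\emph{Step 3: Bessel's inequality.} Fix $s$ and $x$. Consider the events $U=\{Y^s\le b_s\}$ and $U_i=\{X_i^s\le x\}$, and put $q_i=\Pb(U_i)=F_i^s(x)$. Suppose that $0<q_i<1$. We have $\Pb(U\mid X_i^s)=h_i(X_i^s)$, and $h_i$ is nonincreasing, so
\[
\Pb(U\mid U_i^c)\le h_i(x)\le\Pb(U\mid U_i).
\]
The number $\alpha=\Pb(U)$ lies between the same two conditional probabilities. Hence
\[
|h_i(x)-\alpha|\le\Pb(U\mid U_i)-\Pb(U\mid U_i^c)=\frac{\operatorname{Cov}(\mathbf 1_U,\mathbf 1_{U_i})}{q_i(1-q_i)}.
\]
The events $U_i$ are independent, so the variables $(\mathbf 1_{U_i}-q_i)/\sqrt{q_i(1-q_i)}$ are orthonormal. Bessel's inequality, applied to $\mathbf 1_U-\alpha$, gives
\[
\sum_iq_i(1-q_i)(h_i(x)-\alpha)^2\le\sum_{i:\,0<q_i<1}\frac{\operatorname{Cov}(\mathbf 1_U,\mathbf 1_{U_i})^2}{q_i(1-q_i)}\le\alpha(1-\alpha).
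\]
Integrate this over $x\in[0,1]$ and apply the Cauchy--Schwarz inequality to \eqref{eq:deriv}. The result is \eqref{eq:goal}.
\end{proof}

\subsection{Regret}

Let $\kl(p,q)$ be the relative entropy between Bernoulli laws, and put $\theta=\arcsin\sqrt p-\arcsin\sqrt q$. Jensen's inequality and the bound $\cos\theta\le e^{-\theta^2/2}$, valid for $|\theta|\le\pi/2$, give
\begin{equation}\label{eq:kl}
\kl(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos\theta\ge\theta^2.
\end{equation}
For $n\ge1$, let $\hat F_{i,n}$ be the empirical distribution function of the first $n$ samples of arm $i$, let $\hat\mu_{i,n}$ be its mean, and define
\[
D_{i,n}=\int_0^1\kl\big(\hat F_{i,n}(x),F_i(x)\big)\,dx.
\]
For each $x$, Lemma~\ref{lem:chernoff} applies to the indicators $\mathbf 1\{X_{i,k}\le x\}$, for which $I=\kl(\cdot,F_i(x))$. Averaging over $x$ proves (P2).

By \eqref{eq:kl}, and by the inequalities of Pinsker and Jensen,
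\[
d(\hat F_{i,n},F_i)^2\le D_{i,n},\qquad|\hat\mu_{i,n}-\mu_i|\le\int_0^1|\hat F_{i,n}-F_i|\,dx\le\sqrt{D_{i,n}/2}.
\]
Both bounds also hold for $n=0$, where $D_{i,0}=1$ and the left-hand sides are at most $\pi^2/16$ and $1/2$. Writing $\CVaR_\alpha=\E-\Dev_\alpha$ and applying Lemma~\ref{lem:stab}, we obtain
\begin{equation}\label{eq:acc}
|\hat c_a-c_a|\le\sum_{i\in a}\sqrt{D_{i,n_i}/2}+2\kappa_\alpha\Big(\sum_{i\in a}D_{i,n_i}\Big)^{1/2}.
\end{equation}
So the estimator is $(1/\sqrt2,2\kappa_\alpha)$-accurate. For these constants,
\[
\beta_T\le\frac{192\log T}{\alpha}+8L\log K,\qquad A\sqrt L+B\le3\sqrt{L+1/\alpha}.
\]
Lemmas~\ref{lem:so} and~\ref{lem:replay} give the theorem. \qed

\section{Proof of Theorem \ref{thm:disc}}

Let $\hat c_a'$ be the rounded estimate in round $t$. Rounding increases a sum over $a$ by at most $|a|/\sqrt t$. The functional $\CVaR_\alpha$ is monotone and commutes with translations, and $n_i+1\le t$, so
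\[
0\le\hat c_a'-\hat c_a\le\frac{|a|}{\sqrt t}\le\sum_{i\in a}\frac1{\sqrt{n_i+1}}.
\]
With $D_{i,n}$ as in the proof of Theorem~\ref{thm:bounded}, put $D_{i,n}'=\frac12\big(D_{i,n}+\frac1{n+1}\big)$. Then $D_{i,0}'=1$. The variables $D'_{i,n}$ satisfy (P2), because the constant $1$ is light and averages of light variables are light. Moreover,
\[
\sqrt{D_{i,n}/2}+\frac1{\sqrt{n+1}}\le\sqrt{3D_{i,n}'},\qquad D_{i,n}\le2D_{i,n}'.
\]
By \eqref{eq:acc}, the rounded estimator is therefore $(\sqrt3,\sqrt8\kappa_\alpha)$-accurate, and Lemmas~\ref{lem:so} and~\ref{lem:replay} apply again. \qed

\section{Proof of Theorem \ref{thm:lower}}

We use two standard facts \citep[Chapters 14 and 15]{LS20}. Suppose that two instances differ only in arm $j$, whose law is $P$ in the first and $Q$ in the second. Let $\Pb$ and $\Pb'$ be the laws of the history of $T$ rounds, and let $N_j$ be the number of rounds that use arm $j$. The chain rule gives $\KL(\Pb\|\Pb')=\E[N_j]\,\KL(P\|Q)$. The Bretagnolle--Huber inequality states that $\Pb(U)+\Pb'(U^c)\ge\frac12e^{-\KL(\Pb\|\Pb')}$ for every event $U$.

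\subsection{Minimax regret}

We follow the averaging argument of \citet{Auer02}, in the product form used by \citet{ABL14}. Let $k=\lfloor K/L\rfloor\ge2$, so that $K/2\le kL\le K$. Form $L$ disjoint groups of $k$ arms, and let a super arm consist of one arm from each group. In each group one \emph{special} arm has law $Q$ and the others have law $P$, where
\begin{equation}\label{eq:small}
\KL(P\|Q)\le\frac k{8T}.
\end{equation}
A \emph{miss} is a pair, consisting of a round and a group, in which the special arm is not chosen.

Fix a group and the special arms of all other groups. Let $\E_j$ refer to the instance in which arm $j$ of this group is special, and $\E_0$ to the instance in which all its arms have law $P$. By the inequalities of Pinsker and Jensen,
\[
\frac1k\sum_j\E_jN_j\le\frac1k\sum_j\Big(\E_0N_j+T\sqrt{\tfrac12\E_0[N_j]\,\KL(P\|Q)}\Big)\le\frac Tk+\frac T4\le\frac{3T}4.
\]
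Now average over the special arms of the other groups and sum over the groups. Some placement of the special arms produces at least $LT/4$ misses in expectation. It remains to choose $P$ and $Q$ and to bound the cost of a miss.

\emph{Bernoulli rewards.} Let $P$ give mass $p\le1/2$ to $0$, and let $Q$ give it mass $p(1-\epsilon)$, where $\epsilon^2=k/(32pT)$. We use $p=\alpha/(2L)$ and $p=1/2$. In both cases $T\ge K/\alpha$ ensures that $\epsilon\le1/4$. The bound $\kl(p,q)\le(p-q)^2/(q(1-q))$ then gives $\KL(P\|Q)\le4p\epsilon^2$, which is \eqref{eq:small}.

First let $p=\alpha/(2L)$. The reward $S$ of any super arm satisfies $\Pb(S<L)\le\alpha$, so $\CVaR_\alpha(S)=L-\E[L-S]/\alpha$. Each miss thus costs $p\epsilon/\alpha=\epsilon/(2L)$, and some instance has regret at least
\[
R_1=\frac{T\epsilon}8=\frac{\sqrt{kLT}}{32\sqrt\alpha}.
\]
Next let $p=1/2$. Compare a super arm with $w\le L$ misses to the one with none. By Lemma~\ref{lem:stab} and \eqref{eq:kl}, its gap is at least $w\epsilon/2-2\kappa_\alpha\sqrt{2L}\,\epsilon$. So some instance has regret at least
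\[
T\epsilon\Big(\frac L8-2\kappa_\alpha\sqrt{2L}\Big)\ge R_2:=\frac{\sqrt{kLT}}{32}\Big(\sqrt L-\frac{23}{\sqrt\alpha}\Big).
\]
The claim follows from
\[
\max\{R_1,R_2\}\ge\frac{24R_1+R_2}{25}=\frac{\sqrt{kLT}}{800}\Big(\sqrt L+\frac1{\sqrt\alpha}\Big).
\]

\emph{Gaussian rewards.} Let $P=\mathcal N(0,M^2)$ and $\epsilon^2=k/(8T)\le1/8$. If $Q=\mathcal N(\epsilon M,M^2)$, then $\KL(P\|Q)=\epsilon^2/2$ and each miss costs $\epsilon M$. If $Q=\mathcal N(0,(1-\epsilon)M^2)$, then with $y=\epsilon/(1-\epsilon)$ we have $\KL(P\|Q)=\frac12(y-\log(1+y))\le y^2/4\le\epsilon^2$. A super arm with $w$ misses then has gap
\[
z_\alpha M\Big(\sqrt{L(1-\epsilon)+w\epsilon}-\sqrt{L(1-\epsilon)}\Big)\ge\frac{z_\alpha Mw\epsilon}{2\sqrt L}.
\]
So some instance has regret at least $\frac18M\epsilon T\sqrt L\,\max\{\sqrt L,z_\alpha\}\ge cM\sqrt{KT(L+z_\alpha^2)}$. This proves (i).

\subsection{Logarithmic regret}

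Here we use the change of measure of \citet{LR85}; see \citet{Baudry21} for its general form under $\CVaR$. Let $L-1$ arms have reward $0$ and belong to every super arm. Let each of the other $K-L+1$ arms complete one super arm. One of these has law $Q$, and the other $K-L\ge K/2$ have a law $P$ whose $\CVaR_\alpha$ is smaller by $\Delta$.

Let $j$ be an arm with law $P$, and change its law to some $Q'$ in the class with a larger $\CVaR_\alpha$ than $Q$. Consistency implies that $\Pb(N_j>T/2)+\Pb'(N_j\le T/2)=o(T^{p-1})$ for every $p>0$. The two facts above then give $\liminf_T\E N_j/\log T\ge1/\KL(P\|Q')$. In both models $Q'$ can approach $Q$ in such a way that $\KL(P\|Q')\to\KL(P\|Q)$. Therefore
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\log T}\ge\frac{K\Delta}{2\,\KL(P\|Q)}.
\]

\emph{Bernoulli rewards.} Let $Q$ give mass $\alpha/4$ to $0$, and let $P$ give it mass $\alpha(1/4+\Delta)$. Their $\CVaR_\alpha$ values are $3/4$ and $3/4-\Delta$, and $\KL(P\|Q)\le16\alpha\Delta^2/3$.

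\emph{Gaussian rewards.} Put $\sigma=M/2$, $u=\Delta/(\sigma(1+z_\alpha^2))$ and $v=z_\alpha u\le1/2$. Let $Q=\mathcal N(0,\sigma^2)$ and $P=\mathcal N(-u\sigma,(1+v)^2\sigma^2)$. The gap is $\sigma(u+z_\alpha v)=\Delta$, and
\[
\KL(P\|Q)=\frac{u^2+v^2}2+v-\log(1+v)\le u^2+v^2=\frac{4\Delta^2}{M^2(1+z_\alpha^2)}.
\]
This proves (ii). \qed

\end{document}
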